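# Generalization Error under Transformations That Do Not Form a Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification problems whose inputs are transformed copies of an unknown base space in $\mathbb R^N$. The $T$ label-preserving transformations are known, but they need not form a group or be invertible, as is the case for bounded shifts, crops, blurs and masks. A learner that is given the base space needs about $K$ examples, where $K$ is its covering number. A learner that ignores the transformations may need $KT$. We determine, at a fixed margin and up to constants over a wide range of parameters, what a learner needs when it knows only the transformations. The answer is $K\log T$ for isometries, $K\min\{T,\ \log T\log N+\log K\}$ for linear contractions, and $K\min\{T,N\}$ for arbitrary contractions. For isometries, max-pooling over learned templates attains the optimum in polynomial time, whereas kernel regression can gain nothing from any augmentation policy. For masks, under a cryptographic assumption, nearly all of the gain is inaccessible to noise-tolerant polynomial-time learners.

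## 1 Introduction

Bounds on the generalization error (GE) say how many examples a learning task requires. They also let us measure the value of prior knowledge. A common form of such knowledge is a list of transformations that do not change the label (Abu-Mostafa, 1993).

Sokolić et al. (2017) modelled this by writing the input space as $\mathcal X=\mathcal T\times\mathcal X_0$, the set of images of a base space $\mathcal X_0$ under a set $\mathcal T$ of $T$ transformations. They bounded the GE of a stable invariant classifier through the covering number of $\mathcal X_0$. This can improve the bound by a factor $\sqrt T$, which is a factor $T$ in the number of examples. Their $\mathcal T$ is an arbitrary set, and the one in their CIFAR-10 experiment is not a group.

Their invariance requirement, $f(t(u))=f(u)$ for $u\in\mathcal X_0$, refers to the base space, which a learner is not given. For a group this is harmless, since invariance can be imposed on all inputs. For other sets it cannot: a rotation by $30^\circ$ preserves an upright digit, but six such rotations turn a 6 into a 9. Augmentation has the same problem, because a training example has already been transformed in an unknown way. This leaves open whether knowledge of $\mathcal T$ alone is worth a factor $T$.

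Most later theory assumes a group. This includes the analysis of augmentation (Chen et al., 2020; Tahmasebi et al., 2026), sharp gains for kernels (Mei et al., 2021; Tahmasebi and Jegelka, 2023), PAC learnability (Shao et al., 2022), and efficient algorithms (Soleymani et al., 2026).

The work on general sets asks different questions. Zhu et al. (2021) and Petrache and Trivedi (2023) bound the GE of models that already have full or partial invariance. Bietti et al. (2021) assume that the target is an average over a set of permutations. Montasser et al. (2024) train on untransformed examples and bound the worst risk over $\mathcal T$ relative to a given hypothesis class.

Closest to our approach are methods that treat the transformation as a hidden variable (Frey and Jojic, 2003), and multiple-instance learning, where a maximum over $T$ candidates costs a factor polylogarithmic in $T$ (Sabato and Tishby, 2012). That work anticipates a logarithmic upper bound for isometries. To our knowledge, the minimax rates for the factorized model were not known, nor was the effect of non-invertibility.

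### 1.1 Contributions

Our main result is the following.

*Without any group structure, and without knowledge of the base space, $T$ linear contractions are worth a factor $T$ in sample size up to logarithms. We determine these logarithms exactly.*

At a fixed small margin, the worst-case number of examples needed for expected loss $\epsilon$ is of order $K\pi/\epsilon$, with $\pi$ as follows.

| Transformations | $\pi$ |
|---|---|
| A group of isometries (the known case) | $1$ |
| Any set of isometries | $\log T$ |
| Any set of linear contractions | $\min\{T,\ \log T\log N+\log K\}$ |
| Any set of contractions | $\min\{T,N\}$ |

The upper bounds (Theorem 1) hold for every set of the stated type. They allow any number of classes, continuous families and approximate invariance. Theorem 2 gives matching lower bounds and states their range. We also prove:

- For isometries, a polynomial-time pooling algorithm is optimal (Theorem 3).
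- Rules that are linear in the labels may need order $KT$ examples. These include kernel regression with augmentation or with a quadratic invariance penalty (Theorem 4).
- For masks there is a conditional gap between the statistical and the computational gain (Theorem 5).

## 2 Problem Statement

Let $B$ be the Euclidean unit ball of $\mathbb R^N$ and $\mathcal Y$ a finite label set. A *contraction* is a 1-Lipschitz map, and a *mask* is a coordinate projection. The letters $c,C$ denote positive absolute constants.

### 2.1 Generalization Error

A learning algorithm $\mathcal A$, possibly randomized, receives a set $S_m$ of $m$ independent examples from a distribution $P$ on $B\times\mathcal Y$. We study the expected 0-1 loss $l_{\exp}(\mathcal A_{S_m})$ of its output. For a classifier that fits the training set, this equals the GE.

Our upper bounds use online learners, which predict each label before seeing it. If such a learner makes $M$ mistakes in expectation on $S_m$, then its predictor at a uniformly random round has mean loss $M/m$.

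### 2.2 Structured Input Space

**Definition 1 (Task).** Let $\mathcal T$ be a set of at most $T$ contractions of $\mathbb R^N$ that contains the identity, and let $0<\gamma\le1$. The distribution $P$ is a $(\mathcal T,K,\gamma,\eta)$-*task* if there are a base space $\mathcal X_0\subseteq B$ and a labelling $y:\mathcal X_0\to\mathcal Y$ such that:

1. $\mathcal X_0$ is covered by $K$ balls of radius $\gamma/2$.
2. $\|t(u)-t'(u')\|\ge2\gamma$ for all $t,t'\in\mathcal T$ whenever $y(u)\ne y(u')$.
3. With probability at least $1-\eta$, an example $(x,y)$ is *clean*: $\|x-t(u)\|\le\gamma/8$ and $y=y(u)$ for some $t\in\mathcal T$ and $u\in\mathcal X_0$.

The learner knows $\mathcal T$ and $\gamma$, but sees neither $u$ nor $t$. Condition 2 says that the classes in $\mathcal T\times\mathcal X_0$ can be separated with margin $\gamma$.

The tolerance in condition 3 covers infinite families. One replaces such a family by a $\gamma/8$-net in the supremum distance on $B$, and $T$ by the size of that net.

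Partition $\mathcal X_0$ into at most $K$ *cells* of diameter at most $\gamma$. Each cell has one label. For every clean example, fix a pair $(t,u)$ as in condition 3, and assign the example to the cell of $u$.

**Definition 2 (Template).** A template is a pair $(v,y)$. It *fires* on $x$ if $\min_{t\in\mathcal T}\|x-t(v)\|\le3\gamma/2$. It is *correct* for a cell if $y$ is the label of the cell and $v$ is within $\gamma/8$ of it.

A correct template fires on every clean example of its cell, where the minimum is at most $5\gamma/4$. It fires on no clean example with another label, where the minimum is at least $7\gamma/4$.

When $\mathcal T$ is a group of isometries, a clean example has the same orbit as a correct template, so one example per cell suffices. In general the templates must be inferred.

## 3 Generalization Error with an Unknown Base Space

### 3.1 Upper Bounds

A *hypothesis* is a finite list of labelled detectors, such as templates. It outputs $y$ on $x$ if some detector fires and all those that fire have label $y$. Otherwise it abstains. It *fails* on $(x,y)$ if it does not output $y$.

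The first lemma combines weighted majority (Littlestone and Warmuth, 1994) with the splitting of hypotheses used by Auer and Long (1999).

**Lemma 1.** *For each hypothesis $h$ and example $z$, let $\rho(\cdot\mid h,z)$ be a finitely supported distribution on hypotheses, called repairs. A repair of probability $\rho$ costs $\log(4/\rho)$. Suppose that a guide who knows the task can start from the empty list and, on any sequence of clean examples, answer every failure by a repair at total cost at most $\Lambda$. Then a learner who knows only $\rho$ makes at most $4\Lambda+5b$ mistakes on any sequence with $b$ unclean examples.*

*Proof.* Keep a weighted collection of hypotheses, initially the empty list with weight 1, and predict by weighted plurality. After a mistake, replace each failing hypothesis of weight $w$ by an unchanged copy of weight $w/4$ and by its repairs, with weights $w\rho/4$.

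At a mistake, at least half of the weight fails. The total weight is therefore multiplied by at most $3/4$.

Follow the line of descendants that takes the guide's repair on clean examples and the unchanged copy on unclean ones. Its weight stays at least $e^{-\Lambda}4^{-b}$. After $M$ mistakes we have $(3/4)^M\ge e^{-\Lambda}4^{-b}$, which gives the bound. ∎

If $t$ is not invertible, then $t(v)$ does not reveal $v$. We will instead estimate the terms of $\|x-tv\|^2$ separately. The quadratic term is handled by matrix multiplicative weights (Tsuda et al., 2005), in the form used for quantum states by Aaronson et al. (2018).

**Lemma 2.** *Let $\mathcal T$ consist of linear contractions and let $0<\epsilon<1$. There is a set $\mathcal Q\subset\mathbb R^{\mathcal T}$ with*

$$\log|\mathcal Q|\le4\epsilon^{-2}\log(N+1)\log(2T+1)$$

*such that every $v\in B$ has a profile $\nu\in\mathcal Q$ with $|\nu_t-\|tv\|^2|\le\epsilon$ for all $t$.*

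*Proof.* In dimension $N+1$, put $M_t=t^\top t\oplus0$ and $\Sigma=vv^\top\oplus(1-\|v\|^2)$. Then $\operatorname{tr}(M_t\Sigma)=\|tv\|^2$. For symmetric $H$, let $\Sigma_H=e^H/\operatorname{tr}e^H$.

Start from $H=0$. While some $t$ and some sign satisfy $\pm\operatorname{tr}M_t(\Sigma-\Sigma_H)>\epsilon$, add $A=\pm\epsilon M_t/2$ to $H$.

The potential $\Psi(H)=\log\operatorname{tr}e^H-\operatorname{tr}(\Sigma H)$ is nonnegative and starts at $\log(N+1)$. The Golden–Thompson inequality $\operatorname{tr}e^{H+A}\le\operatorname{tr}(e^He^A)$ and the bound $e^A\preceq I+A+A^2$ give

$$\Psi(H+A)-\Psi(H)\le\operatorname{tr}A(\Sigma_H-\Sigma)+\epsilon^2/4\le-\epsilon^2/4 .$$

Hence the process stops within $4\epsilon^{-2}\log(N+1)$ steps. Let $\mathcal Q$ consist of the vectors $(\operatorname{tr}M_t\Sigma_H)_t$ for all $H$ that are sums of at most that many matrices $\pm\epsilon M_t/2$. ∎

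**Theorem 1.** *In each case below there is an algorithm, which needs neither $K$ nor $\eta$, such that on every $(\mathcal T,K,\gamma,\eta)$-task*

$$\mathbb E\,l_{\exp}(\mathcal A_{S_m})\le5\eta+\frac{CK\pi}{m}.$$

*(a) If $\mathcal T$ consists of isometries, $\pi=\log(2T)$.*

*(b) If $\mathcal T$ consists of linear contractions, $\pi=\gamma^{-4}\big(\log(2T)\log(2N)+\log K\big)$.*

*(c) For every $\mathcal T$, $\pi=\min\{T,\ N\log(2/\gamma)\}$.*

*Proof.* By Lemma 1 and Section 2.1, it suffices to give repairs with $\Lambda\le CK\pi$.

(a) On $(x,y)$, append the template $(t^{-1}(x),y)$ for a uniformly chosen $t$. The guide picks the true $t$ and obtains a correct template. A list of correct templates fails on a clean example only if its cell has no template yet. Thus $\Lambda\le K\log(4T)$.

(c) Append $(v,y)$ with $v$ uniform in a $\gamma/8$-net of $B$ of size at most $(17/\gamma)^N$. The same argument gives $\Lambda\le CKN\log(2/\gamma)$.

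Alternatively, append a detector with label $y$ that fires within distance $3\gamma/2$ of $x$. It fires on all clean examples with the same cell and transformation, and on none with another label. This gives $\Lambda\le KT\log4$.

(b) Take $\mathcal Q$ from Lemma 2 with $\epsilon=\gamma^2/8$. A detector is now a triple $(w,\nu,y)\in\mathbb R^N\times\mathcal Q\times\mathcal Y$. It fires on $x$ if for some $t$

$$\Delta_t(x):=\|x\|^2-2\langle x,tw\rangle+\nu_t\le\tfrac{153}{64}\gamma^2 .$$

There are two kinds of repair on $(x,y)$:

- Append $(0,\nu,y)$ for some $\nu\in\mathcal Q$.
- Choose a detector, a map $t$ and a sign, and replace its $w$ by $w\pm\frac{\gamma^2}{2}t^\top x$.

Each kind has total probability $1/2$, spread uniformly. For the empty list only the first kind is used.

The guide fixes a point $v$ in each cell and keeps at most one detector per cell, with the label of the cell and a profile of $v$. For this detector,

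$$\Big|\Delta_t(x)-\|x-tv\|^2-2\langle t^\top x,v-w\rangle\Big|\le\gamma^2/8. \tag{1}$$

Consider a failure on a clean example. If its cell has no detector, the guide appends one. Otherwise one of two things has happened.

- The detector of its cell did not fire. For the true $t$ we have $\|x-tv\|^2\le\frac{81}{64}\gamma^2$, so (1) gives $\langle t^\top x,v-w\rangle\ge\gamma^2/2$.
- A detector with another label fired through some $t$. For that detector $\|x-tv\|^2\ge\frac{225}{64}\gamma^2$, so (1) gives $\langle t^\top x,v-w\rangle\le-\gamma^2/2$.

Since $\|t^\top x\|\le1$, in both cases the update with the matching sign lowers $\|v-w\|^2$ by at least $\gamma^4/4$. This quantity starts at most at 1, so each detector is updated at most $4\gamma^{-4}$ times. Therefore

$$\Lambda\le K\log(8|\mathcal Q|)+4K\gamma^{-4}\log(16KT)\le CK\pi .\qquad ∎$$

For a family with $D$ bounded parameters and a Lipschitz parametrization, $\log T$ becomes $O(D\log(2/\gamma))$. Theorem 1 therefore includes, in this setting, the continuous and approximate extensions proposed by Sokolić et al. (2017).

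### 3.2 Lower Bounds

We now show that every term is necessary, including the product $\log T\log N$ and the term $\log K$.

For each $k$, fix a linear map $E:\mathbb F_2^k\to\mathbb F_2^{10k}$ under which every nonzero vector has relative weight at least $1/4$. A random map has this property with positive probability, since $2^ke^{-10k/8}<1$. The unit vectors

$$\chi(a)=(10k)^{-1/2}\big((-1)^{E(a)_j}\big)_j$$

are then at pairwise distance at least 1.

**Definition 3 (Gadget).** A labelled base is *admissible* if the images of differently labelled points are at least $1/5$ apart. A $(d,k)$-*gadget* consists of:

- a set of contractions containing the identity;
- a set $D$ of $d\ge5$ points in the unit ball;
- for every $\sigma\in\{0,1\}^D$, an admissible base of at most $k$ points in the unit ball.

Let $D_\sigma$ be the set of $p\in D$ that are images of a base point with label $\sigma(p)$. We require $\mathbb E|D_\sigma|\ge0.98d$ for uniform $\sigma$.

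**Lemma 3.** *Suppose a $(d,k)$-gadget exists in $\mathbb R^n$. Let $K\ge2k$, $N\ge n+10\lceil\log_2K\rceil$ and $\gamma\le1/15$. Then there is a set $\mathcal T$ on $\mathbb R^N$, of the same size and type, for which every algorithm has mean loss at least $c\min\{1,Kd/(km)\}$ on some $(\mathcal T,K,\gamma,0)$-task.*

*Proof.* Make $\lfloor(K-1)/k\rfloor$ copies of the gadget. Copy $j$ uses the points $(u,\chi(j))/\sqrt2$, and we call $\chi(j)$ its tag. A map $t$ acts by $(u,z)\mapsto(t(\sqrt2u)/\sqrt2,\ z)$. Add one extra base point with its own tag and label 0.

Let $D$ now denote the union of the copies, of size $d'\ge\max\{5,Kd/(4k)\}$. Draw $\sigma\in\{0,1\}^D$ uniformly, and call it *good* if $|D_\sigma|\ge0.95d'$. By Markov's inequality this has probability at least $0.6$.

For good $\sigma$, put mass $\beta=\min\{1,d'/(100m)\}$ uniformly on $D_\sigma$ and the rest on the extra point. This is a task.

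Condition on the algorithm's randomness and on which examples are the extra point. Both are independent of $\sigma$. With probability at least $0.8$, the number $r$ of other examples is at most $d'/20$.

If the output errs on at most 5% of $D_\sigma$, it agrees with $\sigma$ on at least $0.9d'$ points. A fixed classifier does so with probability at most $e^{-0.32d'}$, by Hoeffding's inequality. There are $(2d')^r$ possible labelled samples, and for good $\sigma$ each has probability at most $(0.95d')^{-r}$. So the probability that $\sigma$ is good and the output is this accurate is at most

$$(2/0.95)^re^{-0.32d'}\le e^{-0.28d'}<1/4 .$$

With probability at least $0.8\cdot0.35$, therefore, $\sigma$ is good and the loss exceeds $\beta/20$. ∎

Masks can simulate the verification of a proof against a random fingerprint. Let $(\sigma_s)_s$ be a family of labellings of $\{1,\dots,d\}$. A *proof system* for it consists of finite sets $R,A,\Omega$, maps $\varphi_s:R\to A$, and, for each index $i$ and witness $\omega\in\Omega$, a bit $\lambda(i,\omega)$ and a set $\mathrm{Acc}(i,\omega)\subseteq R\times A$. For every $s$ and $i$ we require:

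- One witness has $\lambda(i,\omega)=\sigma_s(i)$ and $(r,\varphi_s(r))\in\mathrm{Acc}(i,\omega)$ for all $r$.
- For every other witness, this membership fails for at least a quarter of the $r$.

This is a one-way Merlin–Arthur protocol. Encoding such protocols by vectors is an idea from fine-grained complexity (Abboud et al., 2017).

**Lemma 4.** *A proof system gives at most $d|\Omega|+1$ masks in dimension $10\lceil\log_2d\rceil+2|R||A|$, and distinct points $p_1,\dots,p_d$, with the following property. For each $s$ there is an admissible base $\{v_0,v_1\}$ of unit vectors, with $v_y$ labelled $y$, such that $p_i$ is an image of $v_{\sigma_s(i)}$.*

*Proof.* Use $n_1=10\lceil\log_2d\rceil$ index coordinates, followed by coordinates indexed by $\{0,1\}\times R\times A$. Put

$$v_y=\frac{\mathbf 1}{\sqrt{2n_1}}\oplus\frac1{\sqrt{2|R|}}\sum_{r\in R}e_{(y,r,\varphi_s(r))},\qquad p_i=\frac{\mathbf 1_{\operatorname{supp}E(i)}}{\sqrt{2n_1}}\oplus0 .$$

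The mask $t_{i,\omega}$ keeps the index coordinates in $\operatorname{supp}E(i)$. Among the other coordinates it erases exactly $\{\lambda(i,\omega)\}\times\mathrm{Acc}(i,\omega)$. We also include the identity.

If $\omega$ is the valid witness and $y=\sigma_s(i)$, then $t_{i,\omega}v_y=p_i$. Every other image of $v_y$ has squared norm at least $1/8$ on the coordinates $\{y\}\times R\times A$, where all images of $v_{1-y}$ vanish. Finally, $\|p_i-p_j\|^2\ge1/8$ for $i\ne j$. So the base is admissible. ∎

The term $\log K$ requires many base points that agree under one mask and are far apart under the others. We obtain them from norm–trace curves, which are familiar in coding theory (Geil, 2003). The conclusion is analogous to the $K\log K$ growth of the VC dimension of unions (Eisenstat and Angluin, 2007).

**Lemma 5.** *Let $q=8^\ell$ with $\ell\ge3$, let $L=q^2\log_2q$, and let $2\le J\le L/80$. For some $n\le2^L$ there is a $(Jn,1000n)$-gadget with $J+1$ masks in dimension $10L$.*

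*Proof.* **Curves.** Let $e=(q-1)/7$ and $\operatorname{Tr}(\zeta)=\sum_{i<\ell}\zeta^{8^i}$. Over $\mathbb F_q$, consider the polynomials

$$\Phi(\xi,\zeta)=(\xi+a)^e+\operatorname{Tr}(\alpha\xi+\beta\zeta),\qquad\beta\ne0 .$$

Each has degree $e$. After an affine change of variables it becomes $\xi^e+\operatorname{Tr}(\zeta)$, which is irreducible by Eisenstein's criterion at $\zeta$.

The coefficient of $\xi^e$ is 1, and those of $\zeta$, $\xi^{e-1}$ and $\xi$ determine $\beta$, $a$ and $\alpha$ in turn. So there are $q^2(q-1)\ge J$ pairwise coprime polynomials. Choose $\Phi_1,\dots,\Phi_J$ among them.

Each curve $\Phi_j=0$ has exactly $q^2/8$ points in $\mathbb F_q^2$, because $(\xi+a)^e\in\mathbb F_8$ and the trace takes every value in $\mathbb F_8$ equally often. By Bézout's theorem, two curves share at most $e^2<q^2/49$ points.

Let $V$ be the space of polynomials of total degree at most $q/2$, and let $W_j$ be the subspace of multiples of $\Phi_j$. By Bézout again, an element of $V\setminus W_j$ has fewer than $q^2/14$ zeros on curve $j$. It is thus nonzero on at least $3/7$ of that curve.

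For $j\ne j'$, the space $W_j\cap W_{j'}$ consists of the multiples of $\Phi_j\Phi_{j'}$. Its codimension in $W_j$ is at least $e(q/2-2e)\ge q^2/40$. With $\kappa=L/40$, this gives

$$|W_j\cap W_{j'}|\le2^{-\kappa}|W_j| . \tag{2}$$

**Embedding.** Identify $\mathbb F_q$ with $\mathbb F_2^{\log_2q}$, and represent $v\in V$ by the unit vector $q^{-1}(\chi(v(z)))_{z\in\mathbb F_q^2}$. Mask $j$ keeps the blocks on curve $j$. We also include the identity.

Distinct images have squared distance at least $\frac18\cdot\frac37$ under the same mask, and at least $\frac18-\frac1{49}$ under different masks. Distinct unmasked vectors have squared distance at least $\frac12$, by the Schwartz–Zippel lemma. All these bounds exceed $1/25$.

Let $D$ be the set of images under the $J$ proper masks. Then $|D|=Jn$, where $n=|V/W_j|\le2^L$.

**Choice of the base.** Label $D$ by a uniform $\sigma$. Call $v$ *pure* if its $J$ images have the same label, and give it that label. Every set of pure polynomials is an admissible base.

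A point $p\in D$ has $s=|W_j|$ preimages. Given $\sigma(p)$, the number $Z_p$ of pure ones has mean $\mu=2^{1-J}s\ge10$. Purity of two preimages is independent unless they share a second image. By (2), each preimage has at most $J2^{-\kappa}s$ such partners, itself included. Hence $\operatorname{Var}Z_p\le\mu J2^{-\kappa}s$, and

$$\Pr(Z_p<\mu/2)\le2J2^{J-\kappa}<0.001 .$$

Keep each pure polynomial independently with probability $10/\mu$. Then $p$ has no retained preimage with probability at most $e^{-5}+0.001<0.01$. The expected number retained is $10n$. If it exceeds $1000n$, which has probability at most $0.01$, retain nothing.

The expected covered fraction of $D$ is at least $0.98$. Fix a best outcome for each $\sigma$. ∎

**Theorem 2.** *Let $\gamma\le1/15$, $K\ge4$, $T,N\ge C$ and $\log_2(KT)\le\sqrt N$. In each case below there is a set $\mathcal T$ of at most $T$ maps such that every algorithm has, on some binary $(\mathcal T,K,\gamma,0)$-task,*

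$$\mathbb E\,l_{\exp}(\mathcal A_{S_m})\ge c\min\{1,K\pi/m\}.$$

*(a) $\mathcal T$ consists of commuting isometries, and $\pi=\log T$.*

*(b) $\mathcal T$ consists of masks, and $\pi=\min\{T,\ \log T\log N+\log K\}$. Here we also assume $\log_2N\le\sqrt T$.*

*(c) $\mathcal T$ consists of contractions, and $\pi=\min\{T,N\}$.*

*Proof.* By Lemma 3, it suffices to build gadgets in dimension at most $N/2$ with $k\le K/2$ and $d/k\ge c\pi$.

(a) Let $d=\lfloor\frac12\log_2T\rfloor$. The group $\mathbb F_2^d\times\mathbb F_2^d\times\mathbb F_2$ acts by coordinate sign changes, with $t_g\chi(g')=\chi(g+g')$. Take the $4^d$ maps with $g=(a,a',\langle a,a'\rangle)$.

For $\sigma\in\mathbb F_2^d$, use the two base points $\chi(\sigma,0,y)$, labelled $y$. Their images are $\chi(a+\sigma,a',\langle a,a'\rangle+y)$, so images with different labels are distinct. Taking $a=\sigma$ and $a'=e_i$ shows that $\chi(0,e_i,0)$ has label $\sigma_i$. This is a $(d,2)$-gadget.

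(b) We have $\pi\le\log T\log N+\min\{T,\log K\}$, so we may treat these two terms separately.

For the first, use the block-fingerprint protocol for indexing (see Aaronson, 2006). Let $a=\lfloor\frac14\log_2N\rfloor$ and $w=\lfloor\frac14\log_2T\rfloor$. Split a labelling of $d=aw$ points into blocks $s_1,\dots,s_a\in\mathbb F_2^w$. Set $R=\{1,\dots,10w\}$ and

$$\varphi_s(r)=(E(s_1)_r,\dots,E(s_a)_r).$$

A witness $\omega\in\mathbb F_2^w$ is a proposed value of the block containing $i$, and $\lambda(i,\omega)$ is its bit at $i$. It is accepted if $E(\omega)_r$ equals the fingerprint of that block. This is a proof system. Lemma 4 gives an $(aw,2)$-gadget with at most $aw2^w+1\le T$ masks, in dimension $O(N^{3/4})$.

For the second term we may assume that $K$ exceeds a large constant. Take the largest $q=8^\ell$ with $L\le\frac12\log_2K$, so that $L\ge c\log K$. Apply Lemma 5 with $J=\min\{T-1,\lfloor L/80\rfloor\}$. The gadget has $k\le1000\sqrt K$, dimension at most $5\sqrt N$, and $d/k=J/1000$.

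(c) Let $d=\min\{T-1,\lfloor N/30\rfloor\}$. For $\sigma\in\mathbb F_2^d$, use the base points $\chi(\sigma,y)$, labelled $y$. Add new coordinates $e_1,\dots,e_d,e'_0,e'_1$.

Let $t_i$ send $\chi(\sigma,y)$ to $e_i/2$ if $\sigma_i=y$, and to $e'_y/2$ otherwise. This map is 1-Lipschitz on the points $\chi(\sigma,y)$. By Kirszbraun's theorem it extends to a contraction of the whole space. Together with the identity and $D=\{e_i/2\}$, this is a $(d,2)$-gadget. ∎

**Remark 1.** Giving up the group structure costs a factor $\log T$. Giving up invertibility multiplies this cost by $\log N$ and adds $\log K$. In particular, $T$ masks can be worthless once $\log K\ge T$, whereas the guarantee for isometries does not deteriorate as the base space grows.

### 3.3 Illustration

The effect is already visible for translations. Consider signals on $\mathbb Z_{2T}$. Let $\mathcal T$ contain the zero shift and exactly one shift from each pair $\{a,a+T\}$. Let $\mathcal X_0$ consist of two impulses with opposite labels, at positions $b$ and $b+T$.

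Every impulse occurs exactly once in $\mathcal T\times\mathcal X_0$. Under the uniform distribution, a fully translation invariant classifier has loss $1/2$. A learner who knows $b$ needs one example.

When $b$ is unknown, the cost depends on the set. If $\mathcal T=\{0,\dots,T-1\}$, the classes are two half circles, and the number of examples needed does not grow with $T$. If instead $T=k2^k$ and the indicator of $\mathcal T$ lists all binary words of length $k$, then $k$ consecutive impulses can receive any labels. Order $\log T$ examples are then necessary.

## 4 Pooling and Augmentation

We now ask which methods obtain the gain.

**Pooling over learned templates.** For isometries, a network with a template layer, pooling over $\mathcal T$ and a linear output suffices. We train it by Winnow (Littlestone, 1988), creating features as they are needed (Blum, 1992).

**Theorem 3.** *For a set of $T$ isometries there is an online learner that makes at most $3K(1+\lceil\log_2T\rceil)$ mistakes on any clean sequence. It uses $O(KT^2\log(2T))$ evaluations of transformations, their inverses and distances per round.*

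*Proof.* Keep a set of weighted templates. The score of a label on $x$ is the total weight of its templates that fire. Predict a label of score at least 1 if there is one. On seeing the true label $y$, update as follows.

- *Promotion.* If the score of $y$ is below 1, double the weights of its firing templates. Then add the $T$ templates $(t^{-1}(x),y)$, each with weight $1/T$.
- *Deletion.* If another label has score at least 1, delete its firing templates.

Every mistake causes an update. The first promotion from a cell creates a correct template for it. That template is never deleted, and it doubles at every later promotion from the cell. Once its weight reaches 1, the cell causes no more promotions. So there are at most $K(1+\lceil\log_2T\rceil)$ promotions.

Each promotion adds less than 2 to the total weight, and each deletion removes at least 1. This bounds the mistakes. Each promotion adds $T$ templates, which gives the running time. ∎

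**Augmentation and invariance penalties.** Take labels $\pm1$. Call a rule *label-linear* if it predicts $\operatorname{sign}(w_0+\sum_jw_jy_j)$ with weights that do not depend on the training labels $y_j$. The weights may depend on $\mathcal T$, the test point, the training inputs, unlabelled data and independent randomness.

This includes nearest neighbours in any label-independent metric. It also includes kernel ridge regression with any label-independent augmentation policy, a quadratic invariance penalty and test-time averaging of scores. The next result uses a counting argument of the kind employed by Ben-David et al. (2002).

**Theorem 4.** *Let $T\ge C$, $K\ge2$ and $N\ge T+10\lceil\log_2K\rceil$. There are a set $\mathcal T$ of $T$ signed permutations and a family of $(\mathcal T,K,1/15,0)$-tasks such that:*

- *every label-linear rule with $m\le cKT$ has mean loss at least $1/4$ on one of these tasks;*
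- *every classifier that is $\mathcal T$-invariant on all inputs has loss $1/2$ on each of them.*

*Proof.* Choose signs $s_{b,i}$ for $b,i\in\mathbb Z_T$, independent and uniform except that $s_{b,b}=1$.

Fix $i$ and a set $J\not\ni i$ of size $\lfloor\delta T\rfloor$. By Sauer's lemma, affine threshold functions of $(s_{b,j})_{j\in J}$ produce at most $\sum_{k\le|J|+1}\binom Tk$ patterns as $b$ varies. Column $i$ is independent of these patterns. It differs from a given one in fewer than $T/3$ places with probability at most $e^{-T/20}$.

For a small absolute $\delta\le1/2$, take a union bound over $i$, $J$ and the patterns. We obtain signs for which every affine threshold function of at most $\delta T$ other columns misses at least a third of any column.

Define $t_ae_b=s_{b,a+b}e_{a+b}$. For the base $\{e_b,-e_b\}$ with labels $+1,-1$, the input space is $\{\pm e_i\}$, and $\pm e_i$ has label $\pm s_{b,i}$. Take $\lfloor K/2\rfloor$ tagged copies as in Lemma 3, each with an independent uniform $b$. Use the uniform input distribution, which does not depend on these values.

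Let $m\le\delta KT/20$. With probability at least $1-\frac3{20}-\frac{3\delta}{20}>\frac34$, the copy of the test point contains at most $\delta T$ training points and none has the test index $i$. Condition on all inputs, the rule's randomness and the other copies. The prediction is then an affine threshold function of at most $\delta T$ columns other than $i$. It errs with probability at least $1/3$ over $b$, which proves the first claim.

For the second claim, let $f$ be invariant and consider one copy. If $f(e_0)\ne f(-e_0)$, then invariance makes $f$ odd and gives $s_{b,i}=f(e_b)f(e_i)$. Two columns would then agree up to sign, which was excluded. So $f$ is constant on the copy. ∎

On these same tasks, Theorem 3 reaches any fixed accuracy with $O(K\log T)$ examples.

**The computational cost of non-invertibility.** The algorithm of Theorem 1(b) is not efficient. We give evidence that this is unavoidable, using learning parity with noise (LPN).

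Our assumption concerns samples $(a,\langle s,a\rangle+\text{noise})$ over $\mathbb F_2^n$, with uniform $s$ and $a$ and noise rate $1/100$. It states that no algorithm running in time $2^{O(\sqrt n\log n)}$ distinguishes them from uniform samples with constant advantage for infinitely many $n$. For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(n/\log n)}$.

**Theorem 5.** *Consider $(\mathcal T,2,1/15,1/50)$-tasks in which $\mathcal T$ is an explicit list of at most $T$ masks and $N\le T$. Mean loss $1/5$ is attainable with $O(\log^2T)$ examples. Under the LPN assumption, for every $\delta>0$, no algorithm running in time $T^{O(1)}$ attains it with $T^{1-\delta}$ examples for all large $T$.*

*Proof.* The first claim follows from Theorem 1(b). For the second we use the inner-product protocol of Aaronson and Wigderson (2009).

Let $n=b^2$, $U=(8b)^{2b}$, $k=\lceil1/\delta\rceil$ and $d=U^k$. Draw challenge samples $(a_i,y_i)$ for $i\le d$. Choose a field $F$ of characteristic 2 with $4b\le|F|<8b$, and distinct $z_1,\dots,z_b\in F$.

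View $s$ and $a_i$ as $b\times b$ arrays. Interpolate their rows at the $z_j$ by polynomials $S_u$ and $A_{i,u}$ of degree less than $b$. Put $R=F$ and $\varphi_s(r)=(S_u(r))_{u\le b}$.

A witness is a polynomial $\omega$ of degree at most $2b-2$ with $\lambda(i,\omega):=\sum_j\omega(z_j)\in\mathbb F_2$. It is accepted at $(r,\varphi)$ if $\omega(r)=\sum_u\varphi_uA_{i,u}(r)$. The witness $\sum_uS_uA_{i,u}$ is always accepted and has $\lambda=\langle s,a_i\rangle$. Every other witness is rejected for at least half of the $r$.

Lemma 4 gives at most $T=2U^{k+1}$ masks in dimension at most $T$, together with points $p_i$. All of these are computable without $s$. Also $T^{O(1)}=2^{O(\sqrt n\log n)}$ and $T^{1-\delta}=o(d)$.

Run the supposed learner on the uniform distribution over the pairs $(p_i,y_i)$, and compute its loss on all $d$ pairs.

- For LPN samples, this distribution is a task with probability $1-o(1)$. The loss is then at most $2/5$ with probability at least $1/2$.
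- For uniform labels, the learner sees $o(d)$ pairs, so its loss is at least $1/2-o(1)$ with high probability.

This distinguishes the two cases, contrary to the assumption. ∎

For isometries there is no such gap at $K=2$, even with noise. In Theorem 1(a) we may discard lists with more than two templates, which leaves only polynomially many distinct hypotheses.

## 5 Discussion and Conclusion

The factor $T$ predicted by the factorization $\mathcal X=\mathcal T\times\mathcal X_0$ survives, up to logarithms, when the base space is unknown and the linear transformations do not form a group. What changes is the method that obtains it. Imposing invariance everywhere can destroy the task, and augmentation with a fixed kernel can gain nothing. Inferring the base points and pooling over their transformations achieves the optimal worst-case rate.

Our lower bounds concern the worst set in each class, and Section 3.3 shows that particular sets can be easier. We have not optimized the dependence on the margin, and we report no experiments. Theorem 4 does not cover networks that learn their features. Whether gradient training with augmentation can match the template learner remains open.
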